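# Sharp Convergence Rates for GAN Estimation of Lipschitz Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

González-Sanz, De Lara, Béthune and Loubes estimate an optimal transport map by minimizing, over Lipschitz generators, the transport cost plus $\lambda$ times a Wasserstein-1 penalty. They prove consistency and leave the rate open. We determine the rate in $L^2$. If the Lipschitz bound $L$ of the generator grows slowly with the sample size $n$, then for every pair of distributions satisfying our regularity assumptions the error is
$$\big(\lambda\, n^{-1-1/d}\big)^{1/(d+2)}\exp\big(-\Theta(\sqrt{\log n\,\log L})\big).$$
A constant $\lambda$ therefore suffices. The estimator misses the minimax rate $n^{-1/d}$ by a power of $n$, even when the map is the identity. If $L$ stays fixed and $d\ge3$, the worst-case error is of the larger order $\min\{1,\lambda n^{-1/d}\}^{1/2}$. The obstruction comes from rare clusters of source points. Spreading them apart before training, with $L$ polylogarithmic, makes the same GAN minimax optimal up to logarithms.

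## 1 Introduction

Let $P$ and $Q$ be probability measures on $\mathbb R^d$, and let $T_0$ be the map of least quadratic cost among those that push $P$ forward to $Q$. We observe independent samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$, with empirical measures $P_n$ and $Q_n$, and wish to estimate $T_0$. Following Black et al. (2020), González-Sanz et al. (2022) replace the push-forward constraint by an adversarial penalty. Their estimator $G_n$ minimizes
$$\mathcal L_n(G):=\|I-G\|^2_{L^2(P_n)}+\lambda_n\sup_{D\in\mathcal D_n}\int D\,\mathrm d(G_\sharp P_n-Q_n)\tag{1}$$
over a class $\mathcal G_n$ of Lipschitz networks, where $\mathcal D_n$ is a class of 1-Lipschitz networks. They show that $G_n\to T_0$ uniformly when $\lambda_n\to\infty$ slowly enough, namely $\lambda_n=o(n^{1/d})$ if $d\geq3$. They ask for rates, and suggest that more regularity of $T_0$ may give sharper results.

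Rates are known for other estimators. For bi-Lipschitz maps and $d\ge2$, the minimax error in $L^2(P)$ is $n^{-1/d}$ up to logarithms (Hütter and Rigollet, 2021; Manole et al., 2024). Divol et al. (2025) treat semi-dual estimators over general classes of potentials. Kim et al. (2026) reach the minimax rate with a neural network, by first solving the discrete transport problem and then regressing on its solution. González-Sanz, Kunkel and Langer (2026) obtain rates for GroupSort networks in regression and flow matching. None of these analyses applies to (1), in which the generator also chooses which target point each source point should approach.

We find that this freedom leads to a new exponent. For a constant, large enough $\lambda_n$, the results are as follows.

| Setting | Error in $L^2(P)$ | Nature of the result |
|---|---|---|
| Fixed Lipschitz bound, $d\ge3$ | $n^{-\frac1{2d}}$ | sharp in the worst case |
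| Slowly growing Lipschitz bound | $n^{-\frac{d+1}{d(d+2)}+o(1)}$ | sharp for every admissible $(P,Q)$ |
| Same, with source clusters spread apart | $n^{-\frac1d+o(1)}$ | minimax upper bound |

The second line is the main theorem. Comparing $\mathcal L_n(G_n)$ with $\mathcal L_n(T_0)$ gives only the first rate. To do better we construct a data-dependent competitor that stays close to $T_0$ and sends all but a polynomially small fraction of the source points exactly onto distinct target points.

This construction is closest to the work of Basu, Sidoravicius and Sly (2018) on Lipschitz embeddings of Bernoulli fields. From them we take the idea of placing rare configurations by small deformations at a hierarchy of scales. Benjamini et al. (2026) study the least distortion of a bijection between random point sets. These works concern exact embeddings and bijections. Our problem requires the sharp trade-off between the matching error and the distance to a prescribed map.

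**Outline.**

1. Section 2 states this trade-off, and a rigidity lemma for bounded Lipschitz constants.
2. Section 3 gives the statistical assumptions and the rates of the GAN estimator.
3. Section 4 describes the modification that restores the minimax rate.

The proofs are in the appendix.

**Notations.** Throughout, $d\ge2$ and
$$h:=n^{-1/d},\qquad \ell:=\lceil\log n\rceil .$$
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a Euclidean ball and $U$ for the uniform law on $[0,1]^d$. The Wasserstein distances are $\mathcal W_p$, with $\mathcal W:=\mathcal W_1$. A map is $M$-bi-Lipschitz if it and its inverse are $M$-Lipschitz. "With high probability" (w.h.p.) means with probability tending to one. The constants $c,C>0$ may change from line to line and never depend on $n$, which is taken large.

## 2 Lipschitz matchings

### 2.1 Matching two samples near a given map

**Theorem 1.** *Let $P=\Phi_\sharp U$ and $Q=T_\sharp P$, where $\Phi:[0,1]^d\to\mathbb R^d$ and $T:\mathbb R^d\to\mathbb R^d$ are bi-Lipschitz. Fix $\eta>0$. Let $L$ and $r$ depend on $n$, with*
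$$(\log n)^{30}\le L=n^{o(1)},\qquad n^\eta h\le r\le n^{-\eta},$$
*and set $\omega:=\exp\sqrt{\log n\log L}$. Then the following hold w.h.p.*

*(i) Some $L$-Lipschitz map $G$ satisfies $\|G(x)-T(x)\|\le r$ on $\operatorname{supp}(P)$ and*
$$\mathcal W(G_\sharp P_n,Q_n)\le h^{d+1}r^{-d}\,\omega^{-\eta/5}.$$

*(ii) Every $\sqrt d\,L$-Lipschitz map $G$ with $\|G-T\|_{L^2(P)}\le r$ satisfies*
$$\mathcal W(G_\sharp P_n,Q_n)\ge h^{d+1}r^{-d}\,\omega^{-8d^2}.$$

Note that $\omega=n^{o(1)}$, while $L$ and $\ell$ are both $\omega^{o(1)}$.

The following heuristic explains the formula. A Lipschitz map sends a tight cluster to a tight cluster. Each cube of side $r$ has a fair chance of containing a source cluster so rare that the target has no counterpart within distance $r$. This leaves about $r^{-d}$ points unmatched, each of mass $h^d$ and at distance about $h$ from its partner. Small clusters are cheap to miss, while large ones gain more from the allowed dilation by $L$. The two effects balance at about $\sqrt{\log n/\log L}$ points, which produces the factor $\omega$.

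### 2.2 Bounded Lipschitz constants

With a bounded Lipschitz constant, a fixed fraction of the points cannot be matched, however far the map is allowed to move them.

**Lemma 2.** *For each $K>0$ there is $\gamma=\gamma(d,K)>0$ with the following property. Let $\Xi$ be a Poisson process of intensity $m$ on $[0,1]^d$. Let $\Upsilon$ be an independent point process in a fixed ball, whose $k$-th factorial moment measure has density at most $(2m)^k$ for every $k$. With probability tending to one as $m\to\infty$, for every $K$-Lipschitz $g:[0,1]^d\to\mathbb R^d$ and every injection $\sigma$ from a subset of $\Xi$ into $\Upsilon$, there are at least $\gamma m$ points $x\in\Xi$ at which $\sigma$ is undefined or $\|g(x)-\sigma(x)\|>\gamma m^{-1/d}$.*

## 3 GAN estimator

### 3.1 Optimal transport setup

We fix $M\ge1$ and assume the following.

**(S1)** $P=\Phi_\sharp U$ for an $M$-bi-Lipschitz map $\Phi:[0,1]^d\to\mathbb R^d$.

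**(S2)** $Q={T_0}_\sharp P$, where $T_0=\nabla f_0$ is Lipschitz on $\mathbb R^d$ and $M^{-1}\preceq T_0'\preceq M$ almost everywhere.

Then $f_0$ is convex, so $T_0$ is the optimal transport map. Assumption (S1) holds for any positive Lipschitz density on a closed cube, with $\Phi$ the Knothe–Rosenblatt map. Compared with González-Sanz et al. (2022), we ask more of the density, but we need no derivative of $T_0$ beyond the first.

Let $\Omega$ be a closed ball that contains both supports in its interior, and set
$$\lambda_0:=2\sup_{y\in\Omega}\|y-T_0^{-1}(y)\|.$$

### 3.2 GAN setup

Only the approximation properties of the networks matter. Let $L_n$ be the Lipschitz bound chosen by the user and $\varepsilon_n$ a precision.

**(G1)** The elements of $\mathcal D_n$ are 1-Lipschitz on $\Omega$. Up to an additive constant, every 1-Lipschitz function on $\Omega$ is uniformly within $\varepsilon_n$ of one of them.

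**(G2)** The elements of $\mathcal G_n$ are $\sqrt d\,L_n$-Lipschitz maps $\Omega\to\Omega$. Every $L_n$-Lipschitz map $\Omega\to\Omega$ is uniformly within $\varepsilon_n$ of one of them.

**(G3)** $\max\{1,2\lambda_0\}\le\lambda_n\le n$ and $\lambda_n\varepsilon_n\le h^2$.

**(G4)** $G_n\in\mathcal G_n$ is measurable in the data and $\mathcal L_n(G_n)\le\inf_{\mathcal G_n}\mathcal L_n+h^2$.

The full Lipschitz balls satisfy (G1) and (G2). So do the GroupSort classes of González-Sanz et al. (2022, Section 2), with outputs projected onto $\Omega$ and size polynomial in $L_n/\varepsilon_n$. The factor $\sqrt d$ is included for these networks. Their weight constraints control each output coordinate separately, and allow for instance $x\mapsto(x_1,\dots,x_1)$.

**Proposition 3.** *Assume (S2) and (G1)–(G4). For every $L_n$-Lipschitz $G:\Omega\to\Omega$,*
$$\frac1M\|G_n-T_0\|_{L^2(P_n)}^2+\frac{\lambda_n}2\mathcal W({G_n}_\sharp P_n,Q_n)\le M\|G-T_0\|_{L^2(P_n)}^2+2\lambda_n\mathcal W(G_\sharp P_n,Q_n)+Ch^2,$$
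*where $C$ depends only on $\Omega$. The inequality holds for any positions of the data in $\Omega$.*

This combines the classical principle of exact penalization (Clarke, 1983) with the strong convexity argument used by Hütter and Rigollet (2021) and Manole et al. (2024). The penalty appears on the left as well as on the right, and both of our lower bounds rely on this.

### 3.3 Main theorem

**Theorem 4.** *Assume (S1), (S2), (G1)–(G4) and $(\log n)^{30}\le L_n=n^{o(1)}$. Set*
$$r_n:=\big(\lambda_n n^{-1-1/d}\big)^{\frac1{d+2}},\qquad\omega_n:=\exp\sqrt{\log n\log L_n}.$$
*There is $c=c(d)>0$ such that w.h.p.*
$$r_n\,\omega_n^{-8d}\ \le\ \|G_n-T_0\|_{L^2(P)}\ \le\ r_n\,\omega_n^{-c}.$$

The best exponent is reached with a constant weight, and equals $(d+1)/(d+2)$ times the minimax exponent. In the plane the rate is $n^{-3/8+o(1)}$. The lower bound holds for each admissible pair, including $P=Q=U$, so no smoothness assumption can improve the rate.

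By fact (F5) in the appendix, the uniform error on $\operatorname{supp}(P)$ is w.h.p. at most $C(L_n^dr_n^2)^{1/(d+2)}$. We do not claim that this uniform bound is sharp.

The next result treats a fixed Lipschitz bound, which is the choice made by González-Sanz et al. (2022).

**Theorem 5.** *Let $d\ge3$ and $L_n=L$ be fixed, and assume (G1)–(G4).*

*(i) If (S1) and (S2) hold with $M\le L$, then $\mathbb E\|G_n-T_0\|^2_{L^2(P)}\le C\min\{1,\lambda_nn^{-1/d}\}$, where $C=C(d,L,\Omega)$.*

*(ii) Let $L\ge L_0(d)$, and let $\Omega$ contain $[0,1]^d$ in its interior. For every large $n$ there is a pair $(P,Q)$ on $[0,1]^d$, satisfying (S1) and (S2) with $M=L/2$ and having $\lambda_0\le1/2$, such that with probability at least $1/2$,*
$$\|G_n-T_0\|^2_{L^2(P)}\ge c(d,L)\min\{1,\lambda_nn^{-1/d}\}.$$
*If $\lambda_nn^{-1/d}\not\to0$, then $G_n$ is inconsistent for one such pair that does not depend on $n$.*

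For fixed $L$, the condition $\lambda_n=o(n^{1/d})$ of the original consistency theorem is therefore necessary over this class. The condition $\lambda_n\to\infty$ is not.

## 4 Recovering the minimax rate

The lower bound of Theorem 4 comes from tight clusters of source points, and these are easy to remove. Partition $\mathbb R^d$ into a grid of cubes of side $h$. If a cube contains $k\ge1$ source points, divide it into $k^d$ equal subcubes and move the points to the centers of $k$ distinct subcubes. Let $P_n'$ be the empirical measure of the moved points. This step does not use the target sample and solves no transport problem.

**Theorem 6.** *Assume (S1), (S2) and (G1)–(G4), with $P_n'$ in place of $P_n$ in (1), and let $L_n\ge(\log n)^3$. Then w.h.p.*
$$\|G_n-T_0\|_{L^2(P)}\le C L_n\,n^{-1/d}\log n .$$

For $L_n=(\log n)^3$ the error is $O(n^{-1/d}\log^4n)$, for every weight allowed by (G3).

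## 5 Conclusion

The accuracy of the Lipschitz GAN estimator is set by the source clusters that the generator cannot match. This gives its rate for each admissible pair when the Lipschitz bound grows slowly, its worst-case rate when the bound is fixed, and a simple way to reach the minimax rate.

The results are asymptotic, and the exponent 30 has not been optimized. They concern approximate global minimizers of (1), and say nothing about the training dynamics. Three questions remain open: the exact rate in the uniform norm, the rate for a fixed smooth pair when $L$ is fixed, and the extension of Theorem 4 to densities that are only bounded above and below.

## Appendix

We use five standard facts.

**(F1)** A Lipschitz map from a subset of $\mathbb R^d$ into a closed convex subset of $\mathbb R^d$ extends to $\mathbb R^d$, with the same constant and with values in the same convex set. This is Kirszbraun's theorem followed by a projection.

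**(F2)** Between two $n$-point empirical measures, $\mathcal W_p$ is attained by a bijection, for $1\le p\le\infty$.

**(F3)** If $U_n$ is the empirical measure of $n$ uniform points, then $\mathcal W_\infty(U_n,U)\le\ell h$ w.h.p. (García Trillos and Slepčev, 2015, Theorem 1.1). If $d\ge3$, then $\mathbb E\,\mathcal W_2^2(U_n,U)\le Ch^2$ (Talagrand, 1992).

**(F4)** A sample of $n$ uniform points can be coupled with a Poisson process of intensity $n/2$ on $[0,1]^d$ so that it contains the process w.h.p.

**(F5)** If $g$ is $K$-Lipschitz on a cube of side $s$ and $\|g(x)\|\ge t$ at some point, then $\int\|g\|^2\ge c\,t^2\min\{s,t/K\}^d$.

## A Proof of Theorem 1

Set $k_0:=\lceil\sqrt{\log n/\log L}\,\rceil$. Then $k_0\to\infty$, $\ \omega\le L^{k_0}\le L^{k_0+1}\le\omega^2$, and $\omega^{1/2}\le n^{1/k_0}\le\omega$.

### A.1 Part (i)

Pull the two samples back by $\Phi$ and $T\circ\Phi$, so that both are uniform. It suffices to construct a map $F$ on the source points such that

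- $F$ is $CL/\ell$-Lipschitz and moves points by at most $Cr/\ell$;
- its Wasserstein error is $o(h^{d+1}r^{-d}\omega^{-\eta/5})$.

Indeed, we then extend $F-I$ by (F1), project $F$ onto the cube, and extend $G=T\circ\Phi\circ F\circ\Phi^{-1}$ by (F1).

Dilate space by $N:=1/h$, so that both samples have unit intensity in $[0,N]^d$. In this subsection distances are measured in the maximum norm $|\cdot|$. The *walls* of direction $a$ are the two hyperplanes on which the $a$-th coordinate equals $0$ or $N$. Put
$$K:=L/\ell^2,\qquad t_j:=2^j\ell^3,\qquad s_j:=\begin{cases}t_j/K,&j\le0,\\ \ell^3t_j,&j\ge1.\end{cases}$$
At level $j$ we group points that are within $s_j$ of each other, and move each group by about $t_j$. The levels run from $j_0:=-\lceil2\log_2n\rceil$ to the largest $J$ with $t_J\le rN/\ell^2$. Thus
$$t_J\ge n^{\eta/2},\qquad J-j_0\le C\ell,\qquad 3\ell s_J<N.$$
Since $s_{j_0}\le n^{-2}$, w.h.p. no two source points are within $s_{j_0}$ of each other.

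**Step 1. Clusters.** A source point is *hard* if another source point lies within $s_0$. We define clusters, their weights, and which of them are *solved*, by induction on the level. The same set at two different levels counts as two clusters.

The clusters of level $j_0$ are the singletons of hard points. They have weight $2^{dj_0}$ and are unsolved. For $j>j_0$, take the points of the unsolved clusters of level $j-1$, and join two of them when they are within $s_j$. The connected components are the clusters of level $j$. Such a cluster $A$ is a union of clusters $A_1,\dots,A_m$ of level $j-1$, called its children.

Direction $a$ is *frozen* for $A$ if $j\ge1$ and some point of $A$ is within $s_j$ of a wall of direction $a$. Otherwise it is *free*. Let $V(A)$ be the set of vectors whose free coordinates are $\pm t_j/4$ and whose frozen coordinates are zero. Define
$$w(A):=\#V(A)\,(4\ell^3)^{1-m}\prod_{i=1}^mw(A_i).$$
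The cluster is solved if $j\ge1$ and $w(A)\ge1$.

By induction $w\le2^{dj}$ at levels $j\le0$. Hence every child has weight at most $1$, and every cluster has weight at most $2^d$.

A *root* is a cluster that is solved or has level $J$. The roots partition the hard points. An unsolved root is *small* if it has at most $k_0$ points and no frozen direction. Otherwise it is *lost*. We count a cluster among its own descendants.

**Step 2. Counting clusters.** We claim that for $1\le j\le J$,
$$\mathbb E\,\#\{\text{clusters of level $j$ with $k$ points and $f$ free directions}\}\le(N/t_j)^f\,L^{-k/4}.\tag{2}$$

Order the points of such a cluster. For each descendant of level $i$ with $m$ children, connect the children by $m-1$ edges of length at most $s_i$, and label these edges $i$. This gives a spanning tree on $\{1,\dots,k\}$. For each point and each direction, record also the least $i\in[1,j]$, if there is one, such that the point is within $s_i$ of a wall of that direction. Call these data the *type*. There are at most $k^k(C\ell)^{(d+1)k}$ types. The type determines the descendants, their free directions and the weight.

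Fix a type and a direction $a$. Let $f_i$ be the number of descendants of level $i$ for which $a$ is free, and set $e_i:=f_{i-1}-f_i\ge0$. We have $f_{j_0}=k$. We also have $f_0\le k/2$, because every cluster of level $0$ has at least two points. The weight of the cluster is $(4\ell^3)^{1-k}\prod_aw_a$, where summation by parts gives
$$w_a:=2^{kj_0+\sum_{i>j_0}f_i}=t_0^{-k}\,t_j^{f_j}\prod_{j_0<i\le j}t_{i-1}^{e_i}.$$

Add to the tree one vertex representing the walls of direction $a$, and join it to each point that has a recorded level, with that level as label. The edges with labels at most $i$ form a graph with $f_i+1$ components. Adding edges in increasing order of label therefore gives a spanning forest with exactly $e_i$ edges of label $i$. Each such edge confines an $a$-th coordinate, or a difference of two, to a set of length $2s_i$. Integrating from the leaves, the possible $a$-th coordinates of the $k$ points have volume at most
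$$N^{f_j}\prod_i(2s_i)^{e_i}\le(N/t_j)^{f_j}\,t_0^k\,w_a\,(4/K)^{k/2}(4\ell^3)^k .$$
Here we used that $2s_i/t_{i-1}$ equals $4/K$ for $i\le0$ and $4\ell^3$ for $i\ge1$, and that $\sum_{i\le0}e_i\ge k/2$.

Ordered $k$-tuples of distinct sample points have intensity at most $1$. Multiply over the directions, use $w\le2^d$, sum over the types and divide by $k!$. The left side of (2) is then at most $(N/t_j)^f\theta^k$, where
$$\theta=C\ell^{7d+4}K^{-d/2}\le C\ell^{10d}L^{-d/2}\le CL^{-d/6}\le L^{-1/4}.$$
This proves (2).

By (2) and Markov's inequality, w.h.p. every cluster has at most $\ell$ points, and
$$\#\{\text{points in small roots}\}\le\ell\Big(\frac N{t_J}\Big)^d,\qquad\#\{\text{points in lost roots}\}\le\ell\Big(\frac N{t_J}\Big)^d\Big(\omega^{-1/5}+\frac{t_J}N\Big).\tag{3}$$
We now condition on a source sample with all these properties.

**Step 3. Finding the clusters in the target.** By (F4), there are independent Poisson processes $\Pi_1,\dots,\Pi_\ell$ of intensity $1/(2\ell)$ on $\mathbb R^d$ whose points in $[0,N]^d$ are w.h.p. all target points. Within each root, give the points distinct colors $c(x)\in\{1,\dots,\ell\}$.

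Let $A$ be a cluster of level $j$ and let $z=(z_x)_{x\in A}$ be points of $\mathbb R^d$. We define when $A$ *fits at* $z$.

- If $j=j_0$ and $A=\{x\}$, it means that $\Pi_{c(x)}$ meets $z_x+[-t_j/2,t_j/2)^d$.
- If $j>j_0$, it means that for some $v\in V(A)$ every child fits at the translated points $z_x+v$.

This event depends only on the restrictions of $\Pi_{c(x)}$ to $z_x+[-t_j/2,t_j/2)^d$, for $x\in A$. Different children use different processes. Different vectors $v$ use disjoint parts of each process. The probability $p(A)$ of fitting therefore satisfies
$$1-p(A)=\Big(1-\prod_ip(A_i)\Big)^{\#V(A)}.$$

We show by induction that $1-p(A)\le\exp(-\ell^3w(A))$. At level $j_0$ this holds because $t_0^d/(2\ell)\ge\ell^3$. The induction step is immediate when there is one child. If there are $m\ge2$ children, then $p(A_i)\ge1-e^{-w(A_i)}\ge w(A_i)/2$, and we conclude from $2^{-m}\ge\ell^3(4\ell^3)^{1-m}$. In particular, a solved root fails to fit at a given $z$ with probability at most $e^{-\ell^3}$.

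For a small root we ask for less. Let
$$\tau:=\ell\,t_J^{-1/k_0},\qquad\text{so that}\qquad t_{j_0}\le\tau\le\ell\,\omega^{-\eta/4}\le1 .$$
For $v\in\tau\mathbb Z^d$ with $|v|\le t_J/4$, consider the event that $\Pi_{c(x)}$ meets $z_x+v+[0,\tau)^d$ for all $x\in A$. There are at least $(t_J/4)^d$ such events, and they are independent. Each has probability at least $(\tau^d/4\ell)^{k_0}\ge(\ell/4)^{k_0}t_J^{-d}$. Since $k_0\to\infty$, they all fail with probability at most $e^{-\ell^3}$.

Take a union bound over the solved and small roots, and over all $z$ with entries in $t_{j_0}\mathbb Z^d\cap[0,N]^d$. There are at most $e^{C\ell^2}$ choices. After rounding to this grid, we find that w.h.p. the following hold for **every** $z$ with entries in $[0,N]^d$.

- For a solved root of level $j$, there are vectors $v(A')\in V(A')$ for its descendants $A'$ above level $j_0$, and points $y_x\in\Pi_{c(x)}$, such that
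$$\Big|y_x-z_x-\sum_{j_0<i\le j}v_i(x)\Big|\le2t_{j_0}.\tag{4}$$
Here $v_i(x)$ is the vector of the cluster of level $i$ that contains $x$.
- For a small root $A$, there are a vector $v(A)$ with $|v(A)|\le t_J/4$ and points $y_x\in\Pi_{c(x)}$ such that
$$|y_x-z_x-v(A)|\le2\tau.\tag{5}$$

In particular, $z$ may now be chosen depending on the target sample.

**Step 4. A volume-preserving deformation.** Let $\pi$ be the coordinatewise projection onto $[t_0,N-t_0]^d$. Starting from $S_{J+1}=I$, we construct diffeomorphisms $S_J,\dots,S_1$ that are 2-bi-Lipschitz and preserve volume, each wall, and the cube.

Suppose that $S_{j+1}$ is given. For each root of level $j$, put $z_x:=\pi(S_{j+1}(x))$. If the root is solved or small, choose vectors and points $y_x$ by (4) or (5). All other vectors of its descendants are set to zero. Each cluster $A$ of level $j$ now has a vector $v=v(A)$ with $|v|\le t_j/4$, which vanishes in the frozen directions.

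For distinct clusters $A$ of level $j$, the sets $S_{j+1}(A)$ are more than $s_j/2$ apart. Choose a smooth function $\chi$ equal to $1$ within $s_j/16$ of $S_{j+1}(A)$ and supported within $s_j/8$ of it, with derivatives of order $q\le2$ bounded by $Cs_j^{-q}$. The supports for different clusters are disjoint. Each has diameter at most $3\ell s_j<N$ and meets no wall of a free direction.

For each free direction $a$, choose a direction $b\ne a$. If the support meets a wall of direction $b$, let $\beta\in\{0,N\}$ be its position. Otherwise let $\beta$ be the $b$-th coordinate of some point of the support. With $H(\xi):=\chi(\xi)(\xi_b-\beta)$, consider the vector field
$$v_a\big(\partial_bH\,\mathbf e_a-\partial_aH\,\mathbf e_b\big).$$
It is divergence free and tangent to every wall. It equals $v_a\mathbf e_a$ within $s_j/16$ of $S_{j+1}(A)$.

Sum these fields over the free directions and over the clusters of level $j$. The sum is bounded by $C\ell t_j$, and its Lipschitz constant is at most $C\ell t_j/s_j=C/\ell^2$. Let $S_j$ be $S_{j+1}$ followed by the time-one flow of this sum. The flow translates $S_{j+1}(A)$ by $v(A)$, because $t_j/4<s_j/16$. There are at most $C\ell$ levels, so $S_j$ is bi-Lipschitz with constant $e^{C/\ell}\le2$. This completes the induction.

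Set $S:=S_1$. Then $|S-I|\le C\ell t_J$. For $x$ in a root of level $j$ we have $S(x)=S_{j+1}(x)+\sum_{i=1}^jv_i(x)$, and moreover
$$\pi(S(x))=z_x+\sum_{i=1}^jv_i(x).\tag{6}$$
To check (6), fix a coordinate $a$. If all the $v_i(x)$ in the sum vanish in that coordinate, there is nothing to prove. Otherwise $a$ is free for a cluster of level at least $1$ containing $x$, so $x$ is more than $s_1$ away from both walls of direction $a$. Then $S(x)$ and $S_{j+1}(x)$ are more than $s_1/2>t_0$ away from them, and $\pi$ changes the $a$-th coordinate of neither.

**Step 5. Completing the matching.** Call the points of solved and small roots *reserved*. By (4)–(6), a reserved point satisfies $|y_x-\pi(S(x))|\le t_0$. Hence $y_x$ lies in the cube and is a target point, and $|y_x-S(x)|\le2t_0$.

The points $y_x$ are distinct. Within a root they have different colors. Points of different roots are more than $s_1$ apart, so their partners are more than $s_1/2-4t_0>0$ apart.

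The map $S$ is 2-Lipschitz and preserves the uniform law. By (F2) and (F3), there is therefore a bijection $\sigma_0$ from the source to the target with $|\sigma_0(x)-S(x)|\le3\ell$. We modify it as follows.

For reserved $x$, put $\sigma(x):=y_x$. For any other $x$, put $x^0:=x$. As long as $\sigma_0(x^i)=y_{x'}$ for some reserved $x'$, put $x^{i+1}:=x'$. This successor rule is injective and has no unreserved point in its range. The resulting chains are thus finite and disjoint. If the chain of $x$ ends at $x^p$, put $\sigma(x):=\sigma_0(x^p)$. Then $\sigma$ is a bijection.

Along a chain, $|S(x^i)-S(x^{i+1})|\le3\ell+2t_0\le3t_0$, so $|x^i-x^{i+1}|\le6t_0\le s_1$. The hard points $x^1,\dots,x^p$ therefore lie in one cluster of level $1$, and $p\le\ell$. Consequently $|\sigma(x)-S(x)|\le4\ell t_0$ for every source point $x$.

**Step 6. The map.** Put $F(x):=\pi(S(x))$ if $x$ belongs to an unsolved root, and $F(x):=\sigma(x)$ otherwise. The difference $g:=F-\pi\circ S$ is bounded by $5\ell t_0$. In particular $|F-I|\le C\ell t_J\le CrN/\ell$.

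We bound the Lipschitz constant of $g$. If $|x-x'|>s_0$, then $|g(x)-g(x')|\le10\ell K|x-x'|$. Otherwise $s_{i-1}<|x-x'|\le s_i$ for some $j_0<i\le0$, and the two points belong to the same clusters from level $i$ on. If their root is unsolved, $g$ vanishes at both. If it is solved, (4) and (6) give
$$|g(x)-g(x')|\le\sum_{i'<i}\frac{t_{i'}}2+4t_{j_0}\le5t_{i-1}\le5K|x-x'|.$$
Thus $F$ is Lipschitz with constant $2+10\ell K\le CL/\ell$.

Finally, $|F(x)-\sigma(x)|$ is at most $2\tau$ on small roots, at most $5\ell^4$ on lost roots, and zero elsewhere. We use (3) and $N/t_J\le2\ell^2/r$, and undo the dilation. The Wasserstein error is at most
$$\ell^C\,\frac hn\,r^{-d}\big(\omega^{-\eta/4}+\omega^{-1/5}+r\big).$$
The range of $r$ forces $\eta\le1/4$, so this is $o(h^{d+1}r^{-d}\omega^{-\eta/5})$. ∎

### A.2 Part (ii)

Partition $[0,1]^d$ into cubic cells of side $s$, where $r\omega^{4d}\le s\le2r\omega^{4d}$. Put $k:=k_0+1$ and define $\epsilon$ by
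$$n^ks^d\epsilon^{d(k-1)}=L^{-k}.$$
Equivalently, $(\epsilon/h)^{d(k-1)}=L^{-k}(h/s)^d$, which gives $h/\omega\le\epsilon\le h$. Divide each cell into subcubes of side $\epsilon'\in[\epsilon/(2L^2),\epsilon/L^2]$. For a cell $R$, let $R^+$ be the $2s$-neighborhood of $T(\Phi(R))$. Call $R$ *obstructed* if

(a) one of its subcubes contains $k$ of the points $\Phi^{-1}(x_i)$, and

(b) no $k$ target points in $R^+$ form a set of diameter at most $\epsilon$.

Balls of radius $t$ have $Q$-measure at most $Ct^d$. So (b) fails with probability at most $C^kn^ks^d\epsilon^{d(k-1)}=(C/L)^k\to0$. By Markov's inequality, w.h.p. at least half of the cells satisfy (b).

For (a) we use the Poisson process of (F4), whose counts in different subcubes are independent. The expected number of subcubes of a cell that contain at least $k$ of its points is at least
$$\Big(\frac s{\epsilon'}\Big)^d\frac{(n\epsilon'^d/2)^k}{e\,k!}\ge L^{-k}(2L^2)^{-dk}(6k)^{-k}\ge2L^{-(2d+2)k}\ge2\omega^{-6d}.$$
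Each cell thus contains such a subcube with probability at least $\omega^{-6d}$, independently of the other cells and of the target. Since $\omega^{-6d}s^{-d}\to\infty$, w.h.p. at least $\omega^{-6d}s^{-d}/4$ cells are obstructed.

Now let $G$ be as in the statement. The function $(G-T)\circ\Phi$ is $CL$-Lipschitz, and its squared $L^2$ norm is at most $s^2\omega^{-8d}$. By (F5), the number of cells on which its norm exceeds $s$ somewhere is at most $CL^d\omega^{-8d}s^{-d}$. After discarding these, at least $\omega^{-6d}s^{-d}/8$ obstructed cells remain.

Fix an optimal bijection between the points $G(x_i)$ and the target points. In a remaining cell, the $k$ points of (a) have images under $G\circ\Phi$ of diameter at most $C\epsilon/L\le\epsilon/2$, and these images lie within $s$ of $T(\Phi(R))$. If each were within $\epsilon/4$ of its partner, the partners would violate (b). Hence
$$\mathcal W(G_\sharp P_n,Q_n)\ge\frac{\omega^{-6d}s^{-d}\epsilon}{32n}\ge c\,h^{d+1}r^{-d}\omega^{-4d^2-6d-1}\ge h^{d+1}r^{-d}\omega^{-8d^2}.\qquad∎$$

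## B Proof of Lemma 2

We may assume that $K$ is an integer, large in terms of $d$. Constants do not depend on $K$. Consider the $K^{3d+7}$ smallest dyadic numbers $s\ge K^2m^{-1/d}$. For each of them, let $\epsilon$ be the dyadic number with
$$16K\le m^2s^d\epsilon^d<2^{d+4}K .$$
Then $m\epsilon^d\le1$ and $\epsilon\le s/K^2$. Both $s$ and $\epsilon$ are comparable to $m^{-1/d}$, with ratios bounded in terms of $d$ and $K$.

**Step 1. Close pairs.** A dyadic cube of side $s$ is *rich* if at least $K$ of its dyadic subcubes of side $\epsilon$ contain two or more points of $\Xi$. The number of such subcubes is binomial, with mean at least $(s/\epsilon)^d(m\epsilon^d)^2/8\ge2K$. By Chebyshev's inequality a cube is rich with probability at least $1-2/K$. By independence, w.h.p. three quarters of the cubes are rich at each of our scales. Condition on such a $\Xi$. In each rich cube, mark one pair of points in each of $K$ such subcubes.

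**Step 2. A scale at which $g$ is nearly affine.** Let $A_R$ be the best affine approximation of $g$ in $L^2(R)$. It is $CK$-Lipschitz. The theorem of Dorronsoro (1985), in its form for $K$-Lipschitz functions, states that
$$\sum_{R}\operatorname{side}(R)^{-2}\int_R\|g-A_R\|^2\le CK^2,$$
where the sum runs over the dyadic subcubes of $[0,1]^d$.

Call a cube $R$ of side $s$ *flat* if $\|g-A_R\|\le s/K^2$ on $R$. By (F5), a cube that is not flat contributes at least $cK^{-3d-4}s^d$ to the sum. Hence three quarters of the cubes are flat at one of our $K^{3d+7}$ scales. At that scale, half of the cubes are both rich and flat.

Suppose that fewer than $s^{-d}/4$ points $x$ are unmatched or satisfy $\|g(x)-\sigma(x)\|>\epsilon$. Then there is a family $\mathcal R$ of $s^{-d}/4$ rich and flat cubes in which every point is matched within $\epsilon$. It remains to show that w.h.p. this happens for no $s$, $g$ and $\sigma$.

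**Step 3. A union bound.** Record the following data:

- the family $\mathcal R$;
- the values of $g$ at the centers of all cubes of side $s$, rounded to $(s/K^2)\mathbb Z^d$;
- the linear parts of $A_R$ for $R\in\mathcal R$, with entries rounded to $K^{-2}\mathbb Z$.

Since $g$ comes close to $\Upsilon$, its values are bounded, and the first rounded value has at most $m^2$ possibilities for large $m$. Given the value in an adjacent cube, each further value has at most $(CK^3)^d$ possibilities. Each linear part has at most $(CK^3)^{d^2}$. So there are at most $m^2K^{Cs^{-d}}$ records.

A record determines $g$ on the cubes of $\mathcal R$ up to $Cs/K^2$. For each of the $Ks^{-d}/4$ marked pairs $(x,x')$ in these cubes, $\sigma(x)$ must then lie in a prescribed ball of radius $Cs/K^2$, and $\|\sigma(x)-\sigma(x')\|\le CK\epsilon$. All these points of $\Upsilon$ are distinct. By the moment assumption, they exist with probability at most
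$$\big(Cm^2(s/K^2)^d(K\epsilon)^d\big)^{Ks^{-d}/4}\le(CK^{1-d})^{Ks^{-d}/4}\le e^{-Ks^{-d}/4}.$$
For $K$ large, the sum over records and scales tends to zero as $m\to\infty$. ∎

## C Proof of Proposition 3

Let $\mathcal L$ be the loss (1) with the supremum replaced by $\mathcal W(G_\sharp P_n,Q_n)$. By Kantorovich–Rubinstein duality and (G1),
$$\mathcal L-2\lambda_n\varepsilon_n\le\mathcal L_n\le\mathcal L .$$
Changing $G$ uniformly by $\varepsilon_n$ changes $\mathcal L$ by at most $(\lambda_n+2\operatorname{diam}\Omega)\varepsilon_n$. So (G2)–(G4) give $\mathcal L(G_n)\le\mathcal L(G)+Ch^2$.

Let $f_0^*$ be the convex conjugate of $f_0$, and set
$$\psi(y):=\|y\|^2-2f_0^*(y),\qquad\Delta(x,y):=2\big(f_0(x)+f_0^*(y)-x\cdot y\big).$$
Since $\nabla f_0^*=T_0^{-1}$, the function $\psi$ is $\lambda_0$-Lipschitz on $\Omega$. Expanding $f_0^*$ at $T_0(x)$ and using (S2) gives
$$M^{-1}\|y-T_0(x)\|^2\le\Delta(x,y)\le M\|y-T_0(x)\|^2 .$$
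We have $\|x-y\|^2=\|x\|^2-2f_0(x)+\psi(y)+\Delta(x,y)$. Up to a term that does not depend on $G$, the loss $\mathcal L(G)$ therefore equals
$$\int\Delta(x,G(x))\,\mathrm dP_n(x)+\Big[\int\psi\,\mathrm d(G_\sharp P_n-Q_n)+\lambda_n\mathcal W(G_\sharp P_n,Q_n)\Big].$$
As $\lambda_0\le\lambda_n/2$, the bracket lies between $\lambda_n/2$ and $2\lambda_n$ times $\mathcal W(G_\sharp P_n,Q_n)$. Apply the lower bounds to $G_n$ and the upper bounds to $G$. ∎

The triangle inequality along an optimal coupling also gives, for any probability measure $\mu$ on $\Omega$,
$$\|G_n-T_0\|_{L^2(P)}\le\|G_n-T_0\|_{L^2(\mu)}+(\sqrt d\,L_n+M)\,\mathcal W_2(\mu,P).\tag{7}$$
Below, competitors are tacitly composed with the projection onto $\Omega$. This increases neither their Lipschitz constant nor their distance to points of $\Omega$.

## D Proof of Theorem 4

Let $\eta:=1/(2d(d+2))$. Since $r_n^{d+2}=\lambda_nh^{d+1}$ and $1\le\lambda_n\le n$, we have $n^{2\eta}h\le r_n\le n^{-2\eta}$. Theorem 1 therefore applies to $r_n$ multiplied by any fixed power of $\omega_n$.

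Take $r:=r_n\omega_n^{-\eta/(5(d+2))}$, so that $r^2=\lambda_nh^{d+1}r^{-d}\omega_n^{-\eta/5}$. Use the map of Theorem 1(i) as the competitor in Proposition 3. W.h.p.,
$$\|G_n-T_0\|^2_{L^2(P_n)}+\lambda_n\mathcal W({G_n}_\sharp P_n,Q_n)\le Cr^2.\tag{8}$$
By (7) and (F3), $\|G_n-T_0\|_{L^2(P)}\le Cr+CL_n\ell h\le Cr$. This proves the upper bound for any $c<\eta/(5(d+2))$.

Suppose now that $\|G_n-T_0\|_{L^2(P)}\le r_n\omega_n^{-8d}$. On the event of Theorem 1(ii) for this radius,
$$\lambda_n\mathcal W({G_n}_\sharp P_n,Q_n)\ge\lambda_nh^{d+1}r_n^{-d}=r_n^2.$$
This contradicts (8), because $r=o(r_n)$. ∎

## E Proof of Theorem 5

For part (i), use $T_0$ as the competitor in Proposition 3. By (F3), $\mathbb E\,\mathcal W({T_0}_\sharp P_n,Q_n)\le Ch$ and $\mathbb E\,\mathcal W_2^2(P_n,P)\le Ch^2$. The claim follows from (7) and the boundedness of $\Omega$.

For part (ii), we construct a pair for which $T_0$ uses half of the Lipschitz bound, while a nearby non-optimal transport map uses very little of it. Unless stated otherwise, constants depend only on $d$.

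**Step 1. The pair.** Let $M=L/2\ge2$. Let $\rho$ be the radial homeomorphism of $\mathbb R^d$ that equals $u/M$ for $\|u\|\le1$, equals $u$ for $\|u\|\ge2$, and whose norm is affine in $\|u\|$ in between. Its Jacobian matrix is symmetric with eigenvalues in $[1/M,2]$. For $1<\|u\|<2$ these eigenvalues are also at least $(\|u\|-1)/2$.

Put $a:=3\mathbf e_1$. On the tile $[-10,10]^d$, define
$$\Phi(u):=a+\rho(u-a),\qquad\Psi(u):=-a+\rho(u+a).$$
Let $\Theta$ rotate $u$ in the plane $(\mathbf e_1,\mathbf e_2)$ by an angle that depends smoothly on $\|u\|$, equal to a half turn for $\|u\|\le5$ and to zero for $\|u\|\ge6$. This map preserves volume, is $C$-Lipschitz, and satisfies $\Theta\circ\Phi=\Psi\circ\Theta$.

Let $\kappa=\kappa(d)$ be a large constant, fixed below. Let $\delta$ be the largest number such that
$$(20\delta)^{-1}\in\mathbb N,\qquad\delta^2\le\lambda_nh/(M\kappa).$$
Then $\delta^2\ge c(d,L)\min\{1,\lambda_nh\}$, and in particular $h/\delta\to0$. Fill $[0,1]^d$ with copies of the tile scaled by $\delta$. Define $\Phi,\Psi,\Theta$ tile by tile, and as the identity outside the cube. We call the scaled copies of $B(a,1)$ the *cores*. Set
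$$P:=\Phi_\sharp U,\qquad Q:=\Psi_\sharp U,\qquad T_0:=\Psi\circ\Phi^{-1}.$$

The maps $\Phi$ and $\Psi$ differ from the identity on disjoint balls. So $T_0'$ is symmetric with eigenvalues in $[1/M,M]$, and (S1) and (S2) hold. Also $\lambda_0\le4\delta\le1/2$. Finally, $\Theta_\sharp P=Q$.

**Step 2. The estimator has a small penalty.** Write $x_i=\Phi(u_i)$ and $y_i=\Theta(\Phi(u_i'))$, where $(u_i)$ and $(u_i')$ are independent uniform samples. By (F2) and (F3), we can relabel the second sample so that $\mathbb E\,n^{-1}\sum_i\|u_i-u_i'\|^2\le Ch^2$. Call an index $i$ *good* if

- $\|u_i-u_i'\|\le\kappa h$;
- no other $u_j$ is within $h/\kappa$ of $u_i$;
- $u_i$ is at least $\delta/\kappa^2$ away from the boundary of every core.

The expected fraction of bad indices is at most $C/\kappa^2$.

For a good index put $g(x_i):=\Phi(u_i')-\Phi(u_i)$. On $B(u_i,\kappa h)$, either $\Phi$ is a similarity, or its singular values lie in $[1/(4\kappa^2),2]$. In both cases
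$$\|g(x_i)\|\le2\kappa h,\qquad\|g(x_i)\|\le8\kappa^4\min_{j\ne i}\|x_i-x_j\| .$$
By (F1), $g$ extends to a $16\kappa^4$-Lipschitz map bounded by $2\kappa h$. The competitor $G:=\Theta\circ(I+g)$ is then $L$-Lipschitz provided that $L\ge L_0:=C\kappa^4$. It is uniformly within $C\delta$ of $T_0$, and it sends $x_i$ to $y_i$ for every good index. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathcal W(G_\sharp P_n,Q_n)\le\frac Cn\,\mathbb E\sum_{i\text{ bad}}\big(\kappa h+\|u_i-u_i'\|\big)\le\frac{Ch}\kappa .$$
Proposition 3 and the choice of $\delta$ give, for large $n$,
$$\mathbb E\,\mathcal W({G_n}_\sharp P_n,Q_n)\le Ch/\kappa.\tag{9}$$

**Step 3. Maps close to $T_0$ have a large penalty.** Consider a core with center $o$, and let $Z$ be the concentric cube of side $\zeta:=\delta/(4\sqrt d)$. On $Z$ we have $T_0\circ\Phi=I$, and $G_n\circ\Phi$ is Lipschitz with constant $\sqrt d\,L/M=2\sqrt d$. On $B(o,2\delta)$ the density of $Q$ equals $1$.

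After dilation by $1/\zeta$, we apply Lemma 2 with $K=2\sqrt d$ and $m=n\zeta^d/2\to\infty$. We take for $\Xi$ the restriction to $Z$ of the Poisson process coupled with $(u_i)$ in (F4), and for $\Upsilon$ the target points in $B(o,2\delta)$. The failure probability is the same in each tile and tends to zero. By Markov's inequality, w.h.p. the conclusion of the lemma holds in three quarters of the tiles.

Suppose that $\|G_n-T_0\|_{L^2(P)}\le c_1\delta$, where $c_1=c_1(d)$ is small. By (F5), in at least half of the tiles $G_n\circ\Phi$ is within $\delta/2$ of the identity on $Z$, and hence maps $Z$ into $B(o,\delta)$. In such a tile, a point whose partner is not in $\Upsilon$ is missed by at least $\delta$.

For any bijection between the samples, a quarter of the $(20\delta)^{-d}$ tiles therefore contain $\gamma m$ points each that are missed by at least $\gamma h$. It follows that
$$\mathcal W({G_n}_\sharp P_n,Q_n)\ge c_2h,\qquad c_2=c_2(d)>0 .$$
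By (9) and Markov's inequality, this has probability at most $1/4$ once $\kappa$ is large in terms of $d$. Hence $\|G_n-T_0\|_{L^2(P)}>c_1\delta$ with probability at least $1/2$.

If $\lambda_nh$ is bounded below along a subsequence, then $\delta$ takes finitely many values along it. One value occurs infinitely often, and $G_n$ is inconsistent for the corresponding pair. ∎

## F Proof of Theorem 6

At most $Cn$ grid cubes meet $\operatorname{supp}(P)$, and each has $P$-measure at most $C/n$. The probability that one of them contains $\ell$ source points is thus at most $Cn\,C^\ell/\ell!\to0$. So w.h.p. the moved points $x_i'$ are at least $h/\ell$ apart. They satisfy $\|x_i'-x_i\|\le\sqrt d\,h$, and hence lie in $\Omega$.

By (F2) and (F3), w.h.p. $\mathcal W_\infty(P_n',P)\le C\ell h$, and the target points can be relabeled so that $\|y_i-T_0(x_i')\|\le C\ell h$. The map $x_i'\mapsto y_i$ is then Lipschitz with constant $M+C\ell^2\le L_n$. Extend it by (F1) to a map $G:\Omega\to\Omega$.

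Since $G_\sharp P_n'=Q_n$, Proposition 3 gives $\|G_n-T_0\|_{L^2(P_n')}\le C\ell h$. The theorem follows from (7) with $\mu=P_n'$. ∎
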